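# Sparsity Is Not Enough for the Contemporaneous Network of a Gaussian VAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector autoregression defines a Granger network, a contemporaneous partial correlation network and a long run partial correlation network. We ask which of them can be recovered when it alone is sparse. The setting is a stationary Gaussian VAR of fixed order, with $n$ series, $T$ observations and a spectral density bounded above and below. For the Granger and long run networks, bounded degree and edges of fixed strength make $O(\log n)$ observations sufficient. We prove that the contemporaneous network behaves differently. When the autoregressive matrices may be dense, the minimax error for its partial correlations is $T^{-\Theta(1/\log(2+n/T))}$ up to constant factors. The lower bound holds even if the innovation covariance is known to be the identity apart from one specified correlation. Hence, as $n\to\infty$, uniformly consistent estimation is possible if and only if $T\ge n^{1-o(1)}$. The upper bound is attained in polynomial time without any sparsity. The constants in the two exponents are not matched.

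**Keywords:** Networks, VAR, Partial Correlation, Minimax Lower Bounds, Weak Factors

**JEL:** C13, C32, C55

## 1 Introduction

Large panels of time series are often summarised by graphs. Barigozzi and Brownlees (2016) attach three of them to a VAR. The Granger network is the support of the autoregressive matrices. The contemporaneous network is the support of the inverse covariance matrix of the innovations. The long run network is the support of the inverse long run covariance matrix. They observe that a two-step estimator of the contemporaneous network inherits the error made in estimating the dynamics, and partly for this reason they estimate both jointly. Their guarantees nevertheless require the Granger and contemporaneous networks both to be sparse.

In this paper we ask whether that requirement belongs to the methods or to the problem. A researcher may believe that few shocks are directly linked and still have no reason to believe that few lags matter. Can the contemporaneous network then be recovered from a short sample, as a sparse graphical model can with independent data?

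We answer this for stationary Gaussian VARs of fixed order with spectral density bounded above and below. Suppose the researcher is told that all innovations have unit variance and are independent, except possibly for one named pair whose correlation is either zero or a small fixed $\kappa$. We show that deciding between the two cases takes

$$n^{1-\Theta(1/\log(1/\kappa))}$$

observations. An exponent of the same form suffices to recover a completely dense contemporaneous network with edges of strength at least $\kappa$. Sparsity of this network can therefore change only the constant in the exponent. By contrast, the Granger and long run networks can each be recovered from $O(\log n)$ observations when that network alone has bounded degree and edges of fixed strength.

The dynamics that hide the edge look harmless. The autoregressive matrix is nilpotent and has arbitrarily small norm. When $T=n^\gamma$ with $\gamma<1$, its rank is bounded. A few weak factors are thus enough, and no preliminary factor adjustment can remove their effect, since the lower bound covers every procedure.

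Our work connects to three literatures. The first estimates VAR networks under sparsity of the autoregressive matrices (Basu and Michailidis, 2015; Kock and Callot, 2015; Krampe and Paparoditis, 2021), possibly after removing common factors (Barigozzi, Cho, and Owens, 2024). The second uses only the sparsity of the target, either the transition matrix (Han, Lu, and Liu, 2015) or the inverse spectral density (Fiecas, Leng, Liu, and Yu, 2019; Wang, Shen, and Zhou, 2026). We show that there is no counterpart of the second approach for the contemporaneous network.

The third studies residual variances and inverse covariances with independent data (Eldan, 2011; Dicker, 2014; Verzelen and Gassiat, 2018). The closest earlier work is Kong and Valiant (2018). They show that a regression's noise variance can be estimated to accuracy $\kappa$ from $n^{1-\Theta(1/\log(1/\kappa))}$ observations when the $n$ regressors have an unknown, well conditioned covariance, and that this exponent is optimal. Our upper bound adapts their polynomial approach to time series. Their lower bound rests on the freedom to choose the covariance of the regressors. We do not have that freedom: the covariance is generated by the dynamics from identity innovations, and it is tied to the autocovariances at all other lags. Our main task is to show that these restrictions do not help.

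Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Methodology

### 2.1 Model

We observe $y_1,\dots,y_T\in\mathbb R^n$, with $n,T\ge2$, from the stationary process

$$y_t=\sum_{k=1}^pA_ky_{t-k}+\epsilon_t,\qquad \epsilon_t\sim i.i.d.\ N(0,C^{-1}).\tag{1}$$

Write $\Gamma_h=\mathsf E[y_ty_{t-h}']$ and $f(\omega)=\sum_h\Gamma_he^{-ih\omega}$. The order $p\ge1$ and a number $M>1$ are fixed and known. The class $\mathcal P$ consists of the stable models (1) with

$$M^{-1}I\preceq f(\omega)\preceq MI\quad\text{for all }\omega.\tag{2}$$

This is the spectral condition in Assumption 1 of Barigozzi and Brownlees (2016). No sparsity is imposed on $\mathcal P$.

The Granger network links $j$ to $i$ if $(A_k)_{ij}\ne0$ for some $k$. The contemporaneous network links $i\neq j$ if

$$\rho^{ij}=-c_{ij}/\sqrt{c_{ii}c_{jj}}$$

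is non-zero. The long run network and its partial correlations are defined in the same way from

$$K_L=f(0)^{-1}=\Big(I-\sum_kA_k\Big)'C\Big(I-\sum_kA_k\Big).$$

Let $\mathcal P_1\subset\mathcal P$ contain the VAR(1) models with $C^{-1}=I+\theta(e_1e_2'+e_2e_1')$ for some $\theta$. In $\mathcal P_1$ the only possible contemporaneous edge is $\{1,2\}$, and $\rho^{12}=\theta$. The minimax risk over a class $\mathcal Q$ is

$$\mathcal R(\mathcal Q)=\inf_{\hat\rho}\sup_{\mathcal Q}\mathsf E\max_{i\ne j}|\hat\rho^{ij}-\rho^{ij}|.$$

The rates are expressed through

$$\ell=\ell(n,T)=\frac{\log T}{\log(2+n/T)}.$$

### 2.2 Estimation

The estimator does not fit the dynamics. Let $\Gamma$ be the covariance matrix of $\bar y_t=(y_t',\dots,y_{t-p}')'$. Then $C$ is the upper left $n\times n$ block of

$$\Gamma^{-1}=M^{-1}\sum_{j\ge0}\Pi^j,\qquad \Pi=I-\Gamma/M.$$

We estimate the first terms of this series using separate parts of the sample, as in Kong and Valiant (2018) and Koltchinskii and Li (2023).

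Put $k=\lfloor c_0\ell\rfloor$, where $c_0=c_0(p,M)\le1$ is small, and $g=\lfloor T/(2k)\rfloor$. If $k=0$ or $g<2p$, set $\hat\rho=0$. Otherwise take $k$ consecutive stretches of length $2g$ and keep the second half of each. The $b$-th retained half contains $u=g-p$ vectors $\bar y_t$. Let $\hat\Gamma_b$ be the average of their outer products, and let $\hat\Pi_b=I-\hat\Gamma_b/M$. For $1\le j\le k$ define

$$\hat P_j=\frac1{j!\,2^j}\sum_{s\in\{-1,1\}^j}s_1\cdots s_j\Big(\sum_{b=1}^js_b\hat\Pi_b\Big)^j.\tag{3}$$

Expanding the power shows that $\hat P_j$ is the average of the product $\hat\Pi_1\cdots\hat\Pi_j$ over all orderings of its factors.

Let $\hat C$ be the upper left block of $M^{-1}(I+\sum_{j\le k}\hat P_j)$. Raise any diagonal entry below $1/M$ to $1/M$, form the partial correlations, and clip them to $[-1,1]$. This defines $\hat\rho$. Since $2^k\le T$, it is computed in polynomial time.

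## 3 Theory

Throughout, $K$ denotes a positive constant depending only on $p$, $M$ and any parameters indicated. Its value may change from line to line. The first proposition is the main result.

**Proposition 1 (Hidden edges).** *For every $a>0$ there is $K=K(M,a)$ with the following property. Put $\theta_*=\exp\{-K(1+\ell)\}$. Let $0<\theta\le\theta_*$, and let $E$ be an integer with $1\le E\le\max(1,n\theta_*)$. Then there is a prior on the VAR(1) models in $\mathcal P$ such that:*

*(a) All innovations have unit variance. For $e\le E$, innovations $2e-1$ and $2e$ have correlation $\theta\omega_e$, where the $\omega_e\in\{0,1\}$ are independent fair coin flips. All other correlations are zero.*

*(b) $A_1$ is nilpotent, $\|A_1\|\le a$, and $\operatorname{rank}A_1\le E/\theta_*$.*

*(c) For every $e\le E$ and every estimator $\hat\omega_e$ based on $y_1,\dots,y_T$, we have $\Pr(\hat\omega_e\ne\omega_e)\ge9/20$.*

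When $T=n^\gamma$ with $\gamma<1$, $\theta_*$ is bounded away from zero. There can then be order $n$ candidate edges of fixed strength, each misclassified almost as often as by guessing.

**Proposition 2 (Estimation without sparsity).** *The estimator of Section 2.2 satisfies*

$$\sup_{\mathcal P}\mathsf E\max_{i\ne j}|\hat\rho^{ij}-\rho^{ij}|\le Ke^{-\ell/K}.$$

**Corollary 1 (Minimax rate).** *For all $n,T\ge2$,*

$$K^{-1}e^{-K\ell}\le\mathcal R(\mathcal P_1)\le\mathcal R(\mathcal P)\le Ke^{-\ell/K}.$$

*As $n\to\infty$, each of the two risks tends to zero if and only if $\liminf\log T/\log n\ge1$. If $\mathcal P_1$ is further restricted so that $A_1$ has at most $s$ non-zero entries in each row and column, where $2\le s\le n$, its risk is at least $K^{-1}e^{-K\ell(s,T)}$.*

The last statement answers the question raised in the introduction. For every level $s\to\infty$ of Granger sparsity, any uniformly consistent estimator of the contemporaneous network, joint or two-step, needs $T\ge s^{1-o(1)}$.

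**Corollary 2 (Exact recovery).** *There are $K$ and $\kappa_0>0$, depending on $p$ and $M$, such that the following hold for each fixed $0<\kappa\le\kappa_0$ and all large $n$.*

*(a) Let $T\ge n^{1-1/(K\log(1/\kappa))}$. In every model in $\mathcal P$ whose non-zero $\rho^{ij}$ have modulus at least $\kappa$, thresholding $|\hat\rho^{ij}|$ at $\kappa/2$ recovers the contemporaneous network with probability at least $9/10$.*

*(b) Let $T\le n^{1-K/\log(1/\kappa)}$. Every test of $\theta=0$ against $\theta=\kappa$ in $\mathcal P_1$ has worst-case error probability at least $9/20$.*

The other two networks do not have this difficulty. The next proposition follows from the standard arguments of Cai, Liu, and Luo (2011) and Han, Lu, and Liu (2015). We include it so that all three networks are compared on the same class.

**Proposition 3 (Granger and long run networks).** *Fix $s\ge1$ and $\kappa>0$, and let $T\ge K(s,\kappa)\log n$. The following hold in $\mathcal P$, each with probability at least $9/10$ and in polynomial time.*

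*(a) If each row of $(A_1,\dots,A_p)$ has at most $s$ non-zero entries, all of modulus at least $\kappa$, the Granger network can be recovered. $C$ may be dense.*

*(b) If each row of $K_L$ has at most $s$ non-zero entries, and all non-zero long run partial correlations have modulus at least $\kappa$, the long run network can be recovered. Both $C$ and the $A_k$ may be dense.*

The idea behind Proposition 1 is that $T$ observations carry information about products of roughly $\ell$ autocovariance matrices, but not about much longer products. In a VAR(1), $C^{-1}=\Gamma_0-\Gamma_1\Gamma_0^{-1}\Gamma_1'$. The issue is whether the structure of the model allows this inverse to be replaced by a short product. Sometimes it does. If the process is time reversible, then $C^{-1}=\Gamma_0-\Gamma_2$, and $O(\log n)$ observations estimate every entry of $C^{-1}$ to fixed accuracy.

Lemma 4 shows that no such formula exists in general. It constructs dynamics with identity innovations that contribute to one covariance while contributing nothing to the corresponding entry of any other product of up to $k$ autocovariances, at any lags. This contribution can cancel a correlation between innovations. Lemma 5 shows that the cancellation cannot be detected once these dynamics are placed in a random subspace.

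## 4 Conclusions

Of the three networks of a Gaussian VAR with bounded spectral density, the contemporaneous network is the only one whose own sparsity does not permit recovery from logarithmically many observations. With dense dynamics, uniformly consistent estimation needs a sample of size nearly linear in $n$, and such a sample suffices without sparsity. Guarantees for this network in much shorter samples must therefore restrict the dynamics beyond stability and spectral bounds. Our constants are large and are not intended for calibration. The sharp constant in the exponent remains open.

## A Technical appendix

### A.1 Preliminary definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. Put $\varrho=1-M^{-2}$. In Lemmas 3–5, $a_0\in(0,1/10]$ is fixed and $K$ may depend on it.

For a square matrix $B$ that is nilpotent, define

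$$G_h(B)=\sum_{i,j\ge0,\ i-j=h}B^i(B')^j,\qquad h\in\mathbb Z.$$

These are the autocovariances of $z_t=Bz_{t-1}+N(0,I)$. A *word* is a finite integer sequence $w=(h_1,\dots,h_l)$. Its length is $|w|=l$, and $G_w=G_{h_1}\cdots G_{h_l}$.

We also regard $G_h$ as a formal series in non-commuting letters $\mathsf U$ and $\mathsf D$, which stand for $B$ and $B'$. Fix $k\ge2$. A *$k$-polynomial* is a finite real combination

$$P=\sum_{1\le|w|\le k}p_wG_w.$$

For a monomial $\mu$ in $\mathsf U,\mathsf D$, its length is $|\mu|$ and its coefficient in $P$ is $P[\mu]$.

### A.2 Standard inequalities

**(F1)** For centred Gaussians with covariances $\Sigma_0,\Sigma_1\succ0$,

$$\mathrm{TV}\le\tfrac32\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F$$

(Devroye, Mehrabian, and Reddad, 2018). For Gaussians with common covariance $\Sigma$ and means differing by $v$, Pinsker's inequality gives $\mathrm{TV}\le\frac12\|\Sigma^{-1/2}v\|$.

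**(F2)** If $\gamma$ is Gaussian with covariance at most $\sigma^2I$, then $W_2^2(\pi,\gamma)\le2\sigma^2\mathrm{KL}(\pi\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, 1996).

**(F3)** If $X$ is a centred Gaussian $u\times v$ matrix whose entries have joint covariance at most $\sigma^2I$, the $L^r$ norm of $\|X\|$ is at most $K\sigma(\sqrt u+\sqrt v+\sqrt r)$. If its entries are independent standard normals and $u\le v$, then $\mathsf E\|XX'-vI\|\le K\sqrt{uv}$ (Vershynin, 2018).

**(F4)** If $X$ is Gaussian with covariance at most $\sigma^2I$, $F$ is a polynomial and $r\ge2$, then $\|F-\mathsf EF\|_{L^r}\le K\sigma\sqrt r\,\big\|\|\nabla F\|\big\|_{L^r}$ (Pisier, 1986).

### A.3 Lemmas

**Lemma 1.** *In $\mathcal P$, the joint covariance of observations at any finite set of dates has spectrum in $[1/M,M]$. Moreover, $\|\Gamma_h\|\le M\varrho^{|h|/p}$.*

**Lemma 2.** *For every $k$-polynomial, the coefficient of the one-letter word $(0)$ satisfies*

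$$|p_{(0)}|\le512^k\max_{1\le|\mu|\le4k}|P[\mu]|.$$

**Lemma 3.** *Let $\mu$ be a monomial of length $N$, with $1\le N\le4k$. There is a compact family $\mathcal B_\mu$ of nilpotent matrices of size $2N+2$ and norm at most $a_0$, with two distinguished coordinates $0$ and $N$, such that:*

*(a) the functions $B\mapsto G_w(B)_{0N}$, $1\le|w|\le k$, span a space of dimension at most $2^{25k}$;*

*(b) every $k$-polynomial satisfies $|P[\mu]|\le K^k\max_{B\in\mathcal B_\mu}|P(B)_{0N}|$.*

**Lemma 4.** *For every $k\ge2$ there are a nilpotent $m\times m$ matrix $B$, unit vectors $b_1,b_2$ and a number $\delta$, with $m\le K^k$, $\|B\|\le a_0$ and $K^{-k}\le\delta\le2$, such that*

$$b_1'G_0b_2=-\delta,\qquad b_1'G_wb_2=0\quad\text{for all }w\ne(0)\text{ with }1\le|w|\le k.$$

The last lemma concerns the following experiment. Take the objects of Lemma 4 and $0<\varepsilon\le1/2$. Draw a uniformly distributed $\nu\times2m$ matrix $F$ with orthonormal columns. Let $x_t\in\mathbb R^\nu$ be the stationary solution of

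$$x_t=F(B\oplus B)F'x_{t-1}+N(0,I),$$

and split $F'x_t$ into halves $z_t^1,z_t^2\in\mathbb R^m$. For $\omega\in\{0,1\}$, put

$$y_{1t}=\varepsilon b_1'z^1_{t-1}+\epsilon_{1t},\qquad y_{2t}=\varepsilon b_2'z^{2-\omega}_{t-1}+\epsilon_{2t}.\tag{A-1}$$

The pairs $(\epsilon_{1t},\epsilon_{2t})$ are i.i.d. Gaussian and independent of $(F,x)$, with unit variances and correlation $\omega\varepsilon^2\delta$. Let $\mathbb P_\omega$ be the law of $(x_{t-1},y_{1t},y_{2t})_{t=1}^\tau$, with $F$ integrated out.

**Lemma 5.** *There is an absolute constant $K_0\ge3$ such that, if $\nu\ge4m^2$ and $\eta:=K_0\sqrt{\tau/\nu}\le1/60$, then*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\tfrac1{30}+16\varepsilon m+3\sqrt\tau\,(60\eta)^k.$$

### A.4 Proofs of propositions

**Proof of Proposition 1.** Let $K_1$ be a large constant, chosen below.

Suppose first that $n/T<K_1$. For large $K$ we have $\theta_*\le e^{-K}T^{-1/2}$ and $2E\le n$. Take $A_1=0$. The pairs are independent, and (F1) bounds the distance between the two laws of a pair by $\frac32\sqrt{2T}\,\theta\le1/10$. This gives (c), and (2) holds because $\theta$ is small.

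Now let $n/T\ge K_1$. Choose $a_0\le\min(a/2,1/10)$ so small that

$$\frac{1-a_0^2}{(1+2a_0)^2}\ge\frac1M,\qquad\frac{1+a_0^2}{(1-2a_0)^2}\le M.$$

Put $\tau=T+1$ and

$$k=2+\left\lceil\frac{4\log(90\sqrt\tau)}{\log(n/T)}\right\rceil.$$

For $K_1\ge2$ we have $k\le32+4\ell$. Lemma 4 thus gives $m\le K_2^{1+\ell}$ and $\delta\ge K_2^{-1-\ell}$, with $K_2$ independent of $K_1$.

Take $K_1$ large. Then $m\le K_2T^{1/4}$, and every $\nu\in[n/2,n]$ satisfies $4m^2\le\nu$ and $60\eta\le(T/n)^{1/4}$. The last term in Lemma 5 is then at most $1/30$. Next take $K$ so large that

$$\varepsilon:=\sqrt{\theta/\delta}\le\min\Big(\frac{a_0}2,\frac1{480m}\Big),\qquad E(2m+2)\le\frac n2,\qquad 2m\le\frac1{\theta_*}.$$

Lemma 5 now gives $\mathrm{TV}\le1/10$.

Let $x_t$ collect the last $n-2E$ series. Draw a uniform orthonormal frame $(F_1,\dots,F_E)$ in $\mathbb R^{n-2E}$, each $F_e$ having $2m$ columns. Give $x_t$ the transition matrix $\sum_eF_e(B\oplus B)F_e'$ and identity innovation covariance. Attach the $e$-th pair of series to $F_e'x_t$ as in (A-1), with $\omega=\omega_e$. This is a VAR(1) satisfying (a).

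In an orthonormal basis, $A_1$ is a direct sum of block triangular nilpotent matrices. Its rank is at most $2mE$, and its norm is at most $a_0+\sqrt2\varepsilon\le2a_0$. This gives (b). Since $\theta\le a_0^2$, the choice of $a_0$ gives (2).

Fix $e$, and reveal $F_{e'}$ and $\omega_{e'}$ for all $e'\ne e$. The other pairs and the projections of $x_t$ on the revealed frames are independent of the remaining data, and their law does not depend on $\omega_e$. The remaining data are part of the experiment of Lemma 5, with

$$\nu=n-2E-2m(E-1)\ge n/2.$$

Any estimator of $\omega_e$ therefore errs with probability at least $(1-1/10)/2$. □

**Proof of Proposition 2.** If $k=0$ or $g<2p$, then $\ell$ is bounded and the claim is trivial. Otherwise $\ell\ge1$, so $n\le T^2$. Also $T/8\le ku\le T$ and $k\le\log_2T$.

We first replace the retained halves by independent copies with the same marginal laws. By Lemma 1, their joint covariance changes by at most $T\sqrt n\,M\varrho^{g/p}$ in Frobenius norm. Since $g\ge T/(4\log_2T)$, (F1) bounds the change in law by $K/T$. The loss is at most 2, so we may assume independence.

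By Lemma 1, $0\preceq\Pi\preceq\varrho I$. The Schur complement formula identifies $C$ with the upper left block of $\Gamma^{-1}$. Independence gives $\mathsf E\hat P_j=\Pi^j$, and hence

$$\|\mathsf E\hat C-C\|\le M\varrho^{k+1}.\tag{A-2}$$

Let $X$ be the $ku\times n(p+1)$ matrix whose rows are the retained $\bar y_t'$. Its entries have joint covariance at most $(p+1)MI$. Put $\Xi=\|X\|^2/(ku)$. Each matrix $\sum_bs_b\hat\Pi_b$ in (3) has the form

$$\Big(\sum_bs_b\Big)I-\frac{X'SX}{Mu},$$

with $S$ diagonal and $\|S\|\le1$. Its norm is at most $k(1+\Xi)$. Its derivative in a direction of unit Frobenius norm has norm at most $2\|X\|/u\le k(1+\Xi)/\sqrt{ku}$. Every entry of $\hat P_j$ thus has gradient of norm at most

$$\frac{j\,k^j(1+\Xi)^j}{j!\sqrt{ku}}\le\frac{ke^k(1+\Xi)^k}{\sqrt{ku}}.$$

Take $r=2+\log n$. Then $kr\le KT$, so (F3) gives $\|1+\Xi\|_{L^{kr}}\le K(2+n/T)$. Apply (F4) and bound the maximum of $n^2$ entries by their $\ell_r$ norm, using $n^{2/r}\le e^2$. This gives

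$$\mathsf E\max_{i,j}|\hat c_{ij}-\mathsf E\hat c_{ij}|\le\sqrt{\frac{\log T}T}\,\{K_3(2+n/T)\}^k,$$

where $K_3$ does not depend on $c_0$. Choose $c_0$ so that the last factor is at most $T^{1/4}$.

Since $k+1\ge c_0\ell$ and $\ell\le\log_2T$, this bound and (A-2) are both at most $Ke^{-\ell/K}$. Finally, $c_{ii}\ge1/M$ and $|c_{ij}|\le M$, so the error in $\hat\rho$ is at most $K\max_{i,j}|\hat c_{ij}-c_{ij}|$. □

**Proof of Corollaries 1 and 2.** Apply Proposition 1 with $E=1$ and $\theta=\theta_*$. Thresholding an estimator of $\rho^{12}$ at $\theta_*/2$ yields a test, so $\mathcal R(\mathcal P_1)\ge\frac9{40}\theta_*$. Proposition 2 gives the upper bound.

As $n\to\infty$, we have $\ell\to\infty$ exactly when $\liminf\log T/\log n\ge1$. For the claim about $s$, apply Proposition 1 to the first $s$ series and let the others be independent white noise.

For Corollary 2, note that $\ell$ increases with $T$ and that $\ell(n,n^{1-\gamma})\to(1-\gamma)/\gamma$. By Markov's inequality and Proposition 2, thresholding succeeds with probability at least $9/10$ once $20Ke^{-\ell/K}\le\kappa$. Proposition 1 gives (b) once $\kappa\le\theta_*$. Solving these two inequalities for $\gamma$ completes the proof. □

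**Proof of Proposition 3.** In both cases a row $v$ of the target solves $Rv=b$, where $R\succeq I/M$ and $\|v\|\le M^2$. In (a), $R$ is the covariance of the stacked lags and $b$ is their covariance with $y_{it}$. In (b), $R=\sum_h\Gamma_h$ and $b=e_i$.

Fix $\xi>0$. By Lemma 1, finitely many lags determine $R$ and $b$ to entrywise accuracy $\xi/2$, and their number does not depend on $n$. Estimate these autocovariances by sample averages. The Hanson–Wright inequality and a union bound give estimates $\hat R,\hat b$, for all rows, with entrywise error at most $\xi$ with probability at least $9/10$, provided $T\ge K(\xi)\log n$.

Put $\lambda=\xi(1+\sqrt sM^2)$, and let $\hat v$ minimise $\|\hat v\|_1$ subject to $\|\hat R\hat v-\hat b\|_\infty\le\lambda$. The vector $v$ is feasible. Hence $d=\hat v-v$ satisfies $\|d\|_1\le2\sqrt s\|d\|$ and $\|Rd\|_\infty\le2\lambda$. It follows that

$$\|d\|^2/M\le d'Rd\le4\sqrt s\,\lambda\|d\|.$$

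The non-zero off-diagonal targets in (b), and all non-zero targets in (a), have modulus at least $\kappa/M$. Take $\xi$ small and threshold at $\kappa/(2M)$. □

## B Proofs of complementary results

**Proof of Lemma 1.** The first claim follows by integrating (2). For the second we use the argument of Demko, Moss, and Smith (1984). The matrix $I-f^{-1}/M$ is a trigonometric polynomial of degree $p$ with norm at most $\varrho$, and

$$f=M^{-1}\sum_{j\ge0}(I-f^{-1}/M)^j.$$

Only terms with $j\ge|h|/p$ contribute to the $h$-th Fourier coefficient. Their norms sum to at most $M\varrho^{|h|/p}$. □

**Proof of Lemma 2.** Call a non-empty monomial $\mathsf U^i\mathsf D^j$ a *block* with *label* $i-j$. Let $Y_h$ be the sum of all blocks with label $h$. Then $G_0=1+Y_0$, and $G_h=Y_h$ for $h\ne0$. Substituting gives $P=\sum_{0\le|w|\le k}q_wY_w$. Reversing the substitution shows that

$$p_{(0)}=\sum_{j=1}^kj(-1)^{j-1}q_{(0,\dots,0)},\tag{B-1}$$

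where the $j$-th word consists of $j$ zeros.

Let $\beta(h)=\mathsf U^{h^++1}\mathsf D^{h^-+1}$, where $h^\pm=\max(\pm h,0)$. This block has label $h$ and length $|h|+2$. For $w=(h_1,\dots,h_l)$, put $\mu(w)=\beta(h_1)\cdots\beta(h_l)$. A factorisation of $\mu(w)$ into blocks must cut between consecutive $\beta(h_i)$, because no block contains $\mathsf{DU}$.

Consider the free algebra on symbols $\xi_h$, $h\in\mathbb Z$, with products of more than $k$ symbols set to zero. Define an algebra endomorphism $\phi$ by

$$\phi(\xi_h)=\sum\xi_{h_1}\cdots\xi_{h_j}=\xi_h+r_h.$$

The sum runs over factorisations of $\beta(h)$ into blocks, and $h_1,\dots,h_j$ are their labels. All terms of $r_h$ have at least two symbols. If $q$ is the linear functional with $q(\xi_w)=q_w$, the preceding paragraph gives

$$P[\mu(w)]=q(\phi(\xi_w)),\qquad1\le|w|\le k.\tag{B-2}$$

The map $\phi-\mathrm{id}$ raises length, so $\phi$ is invertible, and $\phi^{-1}(\xi_h)=\xi_h-\phi^{-1}(r_h)$. We iterate this identity, as in the tree inversion formula of Bass, Connell, and Wright (1982). It expresses $\phi^{-1}(\xi_0^j)$ as a signed sum over labelled plane forests with $j$ roots, all labelled $0$, and at most $k$ leaves. An internal vertex labelled $h$ has at least two children, labelled according to a factorisation of $\beta(h)$. A forest contributes $\pm\xi_w$, where $w$ lists its leaf labels.

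The absolute labels of the children of a vertex labelled $h$ sum to at most $|h|+2$. There are fewer than $k$ internal vertices, so the absolute leaf labels sum to at most $2k$. In particular, $|\mu(w)|\le4k$.

The label of a vertex is the sum of its children's labels. Those labels also determine the factorisation, because the non-empty proper prefixes of $\beta(h)$ have distinct labels. Thus a term is determined by its shape and leaf labels. A shape has fewer than $2k$ vertices, so there are at most $16^k$ shapes in total. Each has at most $2^k\binom{3k}k\le16^k$ leaf labellings.

Apply $q\circ\phi$ to these expansions and use (B-2) and (B-1). The resulting constant is at most $k\,256^k\le512^k$. □

**Proof of Lemma 3.** *The family.* Form a path with vertices $0,\dots,N$. Direct the edge between $j-1$ and $j$ towards $j-1$ if the $j$-th letter of $\mu$ is $\mathsf U$, and towards $j$ otherwise. Give each path vertex $v$ a further parent $\bar v$ that has no other edges.

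Put $c=a_0/32$. Take parameters $\sigma_v\in[1+8c^2,1+16c^2]$ and $g_v\in[1,2]$ for $0\le v\le N$, and set $r_j=cg_j/g_{j-1}$. If edge $j$ points from $u$ to $v$, let $B_{vu}=r_j\sigma_v/\sigma_u$. Let $B_{v\bar v}=t_v$, where

$$t_v^2=\sigma_v^2\Big(1-\sum_{j\text{ into }v}r_j^2\Big)-1.\tag{B-3}$$

All other entries are zero.

Since $r_j\le2c$ and at most two path edges enter a vertex, $0\le t_v^2\le40c^2$. Take $t_v\ge0$. The path weights are at most $4c$, so $\|B\|\le8c+\sqrt{40}\,c\le a_0$. The graph is a directed tree, so $B$ is nilpotent. These matrices form $\mathcal B_\mu$.

*The autocovariances.* Distinct parents of a vertex have disjoint sets of ancestors. Thus (B-3) and induction give $(G_0)_{vv}=\sigma_v^2$. For any two vertices, the corresponding entry of $G_h$ is non-zero for at most one $h$, and only if they have a common ancestor, each vertex counting as its own ancestor. Multiplying weights along the connecting path, the non-zero entries are

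$$\sigma_u\sigma_v\,c^{|u-v|}\frac{g_{\max(u,v)}}{g_{\min(u,v)}}\quad\text{for }u,v,$$

$$t_v\frac{\sigma_u}{\sigma_v}\,c^{|u-v|}\frac{g_{\max(u,v)}}{g_{\min(u,v)}}\quad\text{for }u,\bar v,$$

and $1$ for $\bar v,\bar v$. The purpose of the parametrisation by $g$ is that products of the $r_j$ telescope, however long the lag. These formulas are algebraic. They remain valid for complex non-zero $\sigma_v,g_v$ whenever (B-3) holds and transposes are taken without conjugation.

Define the degree of a Laurent monomial as the sum of its absolute exponents. Apart from $t_v$, each displayed entry has degree at most 4, and $t_v^2$ has degree at most 6. In the expansion of $(G_w)_{0N}$, each stay at $\bar v$ contributes $t_v$ on entry and on exit. Hence $(G_w)_{0N}$ is a Laurent polynomial of degree at most $7k$ in the $2N+2\le9k$ variables $(\sigma,g)$. There are at most $2^{9k}2^{16k}$ monomials of this kind, which proves (a).

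*Extrapolation.* We need a bound of Bernstein–Walsh type. Let $\Phi$ be such a Laurent polynomial, with maximum modulus $\|\Phi\|_\infty$ on the real parameter box. We claim that

$$|\Phi|\le K^k\|\Phi\|_\infty\quad\text{whenever all }|\sigma_v|,|g_v|\in[1/2,2].\tag{B-4}$$

On each parameter interval, orthonormalise $1,x,x^{-1},x^2,x^{-2},\dots$ under the uniform distribution. Call the results $\psi_0=1,\psi_1,\psi_{-1},\dots$. The function $x^{|j|}\psi_j$ is a polynomial of degree at most $2|j|$ and $L^2$ norm at most $2^{|j|}$. Expanding it in Legendre polynomials gives $|\psi_j|\le K^{|j|}$ on the annulus $1/2\le|x|\le2$.

Now $\Phi$ is a combination of at most $2^{25k}$ products $\prod_i\psi_{j_i}(x_i)$ with $\sum_i|j_i|\le7k$. By orthonormality, each coefficient has modulus at most $\|\Phi\|_\infty$. This proves (B-4).

*Extracting the coefficient.* Take $\Phi=P(B)_{0N}$. Let $d_v\le2$ count the path edges entering $v$. For complex $|\zeta|\le c$, define $B_\zeta$ by

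$$r_j=\zeta,\qquad\sigma_v=(1-d_v\zeta^2)^{-1/2},\qquad t_v=0.$$

Then (B-3) holds, and $P(B_\zeta)_{0N}$ is analytic in $\zeta$.

A monomial in $B_\zeta,B_\zeta'$ of length less than $N$ has zero $(0,N)$ entry. Among monomials of length $N$, only $\mu$ has a non-zero entry. Each path weight is $\zeta+O(\zeta^3)$, so

$$P(B_\zeta)_{0N}=P[\mu]\zeta^N+O(\zeta^{N+1}).$$

On the circle $|\zeta|=c$, the matrix $B_\zeta$ corresponds to $g_v=(\zeta/c)^v$, and (B-4) applies. Cauchy's estimate gives $|P[\mu]|\le c^{-4k}K^k\|\Phi\|_\infty$, which is (b). □

**Proof of Lemma 4.** We use the duality between polynomial approximation and moment matching (Lepski, Nemirovski, and Spokoiny, 1999). Let $\mathcal B$ be the disjoint union of the $\mathcal B_\mu$ over $1\le|\mu|\le4k$. Let $V$ be the span of the functions $\varphi_w(B)=G_w(B)_{0N}$ on $\mathcal B$, for $1\le|w|\le k$, with the supremum norm. By Lemma 3(a), $\dim V\le K^k$.

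Lemmas 2 and 3(b) show that

$$\sum_wp_w\varphi_w\mapsto p_{(0)}$$

is a well defined functional on $V$ of norm at most $K^k$. The unit ball of the dual of $V$ is the convex hull of the point evaluations and their negatives. By Carathéodory's theorem, the functional is therefore a combination of evaluations at matrices $B_i$, at most $\dim V+1$ in number. Its coefficients $\lambda_i$ satisfy $0<\Lambda:=\sum_i|\lambda_i|\le K^k$.

Put

$$B=\bigoplus_iB_i,\qquad b_1=\bigoplus_i\sqrt{|\lambda_i|/\Lambda}\,e_0,\qquad b_2=-\bigoplus_i\operatorname{sign}(\lambda_i)\sqrt{|\lambda_i|/\Lambda}\,e_{N_i}.$$

Then $b_1'G_wb_2=-\Lambda^{-1}\sum_i\lambda_i\varphi_w(B_i)$. This gives the required identities with $\delta=1/\Lambda$. Finally, $m\le(8k+2)(\dim V+1)\le K^k$ and $\delta\le\|G_0\|\le2$. □

**Proof of Lemma 5.** *Step 1: reduction to a Gram matrix.* Arrange $x_{t-1}$, $z^i_{t-1}$ and $(y_{1t},y_{2t})$ as the rows of matrices $X$, $Z^i$ and $Y$. Put $Z=(Z^1,Z^2)$. We can write $X=(Z,W)O'$, where $W$ is a $\tau\times(\nu-2m)$ standard Gaussian matrix, $O$ is uniformly orthogonal, and $W$, $O$ and $(Z,Y)$ are independent.

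Given $H=XX'=ZZ'+WW'$, the matrix $X$ is uniform over the matrices with that Gram matrix, independently of $Y$. It thus suffices to compare the laws of $(H,Y)$. The law of $(H,Z)$ does not depend on $\omega$.

Let $\mathbf G$ be the covariance of the stacked rows of $Z^i$. It acts on $\mathbb R^\tau\otimes\mathbb R^m$, has blocks $G_{s-t}$, and has spectrum in $[1/2,2]$. By (F3) and $2m\le\sqrt\nu$,

$$\mathsf E\|H/\nu-I\|\le K\sqrt{\tau/\nu}.$$

Choose $K_0$ so that $J=\nu H^{-1}$ satisfies $\|J-I\|\le\eta$ with probability at least $29/30$. Fix such an $H$.

Put $\nu'=\nu-2m-\tau-1$. Then $0\le1-\nu'/\nu\le\eta$, and also $\tau/\nu\le\eta^2$. The Wishart density of $WW'$ shows that the conditional law $\pi$ of $Z$ has density proportional to

$$\exp\Big\{-\tfrac12\sum_{i=1}^2(z^i)'(\mathbf G^{-1}-I)z^i\Big\}\det(I-S)^{\nu'/2}\,\mathbf 1\{S\prec I\},\qquad S=Z'JZ/\nu.\tag{B-5}$$

Here $z^i$ stacks the rows of $Z^i$.

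*Step 2: a weighted norm.* Let $V_0=\{0\}$ and $V_j=\operatorname{span}\{G_wb_2:1\le|w|\le j\}$. Decompose $\mathbb R^m$ orthogonally into

$$L_j=V_j\cap V_{j-1}^\perp\quad(1\le j<k),\qquad L_k=V_{k-1}^\perp.$$

Since $G_hV_j\subset V_{j+1}$ and $G_h'=G_{-h}$, every $G_h$ is block tridiagonal in this decomposition. By definition $G_hb_2\in L_1$, and by Lemma 4 $G_hb_1\in L_k$.

We use exponential weights in the manner of Combes and Thomas (1973). Put $\lambda=1/(60\eta)\ge1$, and let $D$ multiply $L_j$ by $\lambda^j$. For matrices on $\mathbb R^m$, define the submultiplicative norm

$$\|R\|_*=\max(\|R\|,\|DRD^{-1}\|).$$

On $\mathbb R^\tau\otimes\mathbb R^m$, use $I\otimes D$ in place of $D$. Each of the three block diagonals of $\mathbf G$ has norm at most 2, so $\|\mathbf G\|_*\le6\lambda$.

*Step 3: a Gaussian approximation to $\pi$.* For symmetric $m\times m$ matrices $\Omega$ with $\|\Omega-I\|_*\le3\eta$, put

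$$\Delta=J\otimes\Omega-I,\qquad Q=(\mathbf G^{-1}+\Delta)^{-1}=(I+\mathbf G\Delta)^{-1}\mathbf G.$$

We have $\|\Delta\|_*\le5\eta$ and $\|\mathbf G\Delta\|_*\le1/2$. Consequently $\|Q\|_*\le12\lambda$ and $0\prec Q\preceq3I$.

Let $\bar S(\Omega)$ be the mean of $(Z^1)'JZ^1/\nu$ when $z^1\sim N(0,Q)$. In an orthonormal eigenbasis $u_i$ of $J$, with eigenvalues $j_i\le2$,

$$\bar S(\Omega)=\nu^{-1}\sum_{i=1}^\tau j_i(u_i'\otimes I)Q(u_i\otimes I).$$

Thus $\|\bar S(\Omega)\|_*\le24\lambda\tau/\nu\le0.4\eta$. It follows that the continuous map

$$\Omega\mapsto(\nu'/\nu)(I-\bar S(\Omega))^{-1}$$

sends the compact convex set of admissible $\Omega$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on.

Let $\gamma$ be the law under which $z^1,z^2$ are independent $N(0,Q)$. Then $S_0:=\mathsf E_\gamma S=\bar S\oplus\bar S$. By (B-5) and the fixed point equation, $d\pi/d\gamma$ is proportional to $e^\chi$, where

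$$\chi=\frac{\nu'}2\Big[\log\det(I-S)-\log\det(I-S_0)+\operatorname{tr}\{(I-S_0)^{-1}(S-S_0)\}\Big],$$

and $\chi=-\infty$ unless $S\prec I$.

Concavity of $\log\det$ gives $\chi\le0$. If $\|S-S_0\|_F\le1/4$, the inequality $\log(1-x)+x\ge-x^2$ for $|x|\le1/2$ gives $\chi\ge-2\nu\|S-S_0\|_F^2$.

Each entry of $S$ is a Gaussian quadratic form with variance at most $2\|Q\|^2\|J\|_F^2/\nu^2\le72\tau/\nu^2$ under $\gamma$. By Markov's inequality, with $\gamma$-probability at least $1/2$,

$$\|S-S_0\|_F^2\le144(2m)^2\tau/\nu^2\le144\eta^2\le1/16.$$

On this event $\chi\ge-288(2m)^2\eta^2\ge-4m^2$. Therefore

$$\mathrm{KL}(\pi\|\gamma)=\mathsf E_\pi\chi-\log\mathsf E_\gamma e^\chi\le\log2+4m^2\le8m^2.$$

By (F2), $W_2(\pi,\gamma)\le8m$.

Given $Z$, the matrix $Y$ is Gaussian with covariance at least $I/2$ and a mean that is $\sqrt2\varepsilon$-Lipschitz in $Z$. Couple $\pi$ and $\gamma$ optimally and apply (F1). For each $\omega$, replacing $\pi$ by $\gamma$ changes the conditional law of $Y$ by at most $8\varepsilon m$ in total variation.

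*Step 4: the cancellation.* Under $\gamma$, the two columns of $Y$ are jointly Gaussian. Their individual covariances are $I+\varepsilon^2(I\otimes b_i)'Q(I\otimes b_i)$ for either $\omega$. Their cross-covariance is zero when $\omega=0$. When $\omega=1$ it is

$$\varepsilon^2\delta I+\varepsilon^2(I\otimes b_1)'Q(I\otimes b_2).\tag{B-6}$$

Write $Q=\mathbf G-\mathbf GR\mathbf G$, where $R=\Delta(I+\mathbf G\Delta)^{-1}$ and $\|R\|_*\le10\eta$. Lemma 4 gives $(I\otimes b_1)'\mathbf G(I\otimes b_2)=-\delta I$. Thus (B-6) equals

$$-\varepsilon^2\{\mathbf G(I\otimes b_1)\}'R\{\mathbf G(I\otimes b_2)\}.$$

The two matrices in braces have norm at most 2. Their ranges lie in $\mathbb R^\tau\otimes L_k$ and $\mathbb R^\tau\otimes L_1$, respectively. The block of $R$ from the latter space to the former has norm at most $\lambda^{-(k-1)}\|R\|_*$. Hence (B-6) has norm at most

$$40\eta\lambda^{-(k-1)}\le(60\eta)^k.$$

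The covariance of $Y$ under $\omega=0$ is at least $I$. By (F1), the two Gaussian laws are within $3\sqrt\tau(60\eta)^k$ in total variation. Adding the two errors from Step 3 and the probability $1/30$ from Step 1 completes the proof. □
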